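# Non-Reversible Parallel Tempering: Optimality without Efficient Local Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) carries samples from a reference distribution to a difficult target through a ladder of $N+1$ chains. Its efficiency is usually measured by the round trip rate $\tau$. Syed, Bouchard-Côté, Deligiannidis and Doucet computed $\tau$ for the deterministic (DEO) and stochastic (SEO) even-odd swap schemes and deduced that DEO is the better of the two. Their theorem assumes efficient local exploration (ELE): one local move makes the energy independent of its previous value. We remove this assumption at every finite $N$. For all positive local kernels, such as two steps of any reversible sampler, their formulas remain exact once the schedule inefficiency is replaced by a random variable. Hence $1/\tau_{\mathrm{SEO}}\ge 1/\tau_{\mathrm{DEO}}+2(N-1)$, however badly the local kernels mix. We bound the error of the original formulas by the autocovariances of the swap acceptance probabilities. We also show that DEO is optimal among all state-independent even-odd schemes that use the two parities equally often, and we give conditions under which it is optimal among all state-independent schemes of adjacent swaps. Without positivity, SEO can beat DEO by an arbitrarily large factor.

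## 1 Introduction

Markov chain Monte Carlo samplers built from local moves can stay trapped in one region of a multimodal target for a very long time. Tempering methods are meant for this situation, so a useful theory of them should allow the local moves to mix poorly. This paper develops such a theory for one design choice, the order in which parallel tempering proposes its swaps.

### 1.1 Parallel tempering

Parallel tempering (Geyer, 1991; Hukushima and Nemoto, 1996) runs $N+1$ chains whose distributions interpolate between a reference $\pi_0$ and the target $\pi$. Each scan updates every chain with a local kernel and then proposes to exchange the states of some neighbouring chains. A state that travels from the reference to the target and back completes a *round trip*. The number $\tau$ of round trips per scan is a standard measure of performance (Katzgraber et al., 2006; Lingenheil et al., 2009).

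### 1.2 Even-odd schemes and efficient local exploration

The pairs $(i,i+1)$ with $i$ even can be handled simultaneously, as can those with $i$ odd. The SEO scheme, or reversible PT, picks the parity with a fair coin. The DEO scheme of Okabe et al. (2001), or non-reversible PT, alternates. Syed et al. (2022, Theorem 1 and Corollary 1) showed that
$$\tau_{\mathrm{SEO}}=\frac1{2N+2E},\qquad \tau_{\mathrm{DEO}}=\frac1{2+2E},\tag{1}$$
where the *schedule inefficiency* $E$ is the sum of the rejection odds along the ladder. Earlier computations of this type are due to Predescu et al. (2005) and Nadler and Hansmann (2007).

The proof of (1) uses ELE to treat the swap decisions as independent coin flips. Syed et al. note that ELE fails in applications, and they support their conclusions in that case by experiments. Later comparisons of reversible and non-reversible tempering retain a form of the assumption. This includes the uniform ergodicity bounds of Surjanovic et al. (2024) and the optimal scaling analysis of Roberts and Rosenthal (2025). The windowed variant of DEO of Deng et al. (2023) is also analysed with independent swap decisions. Spectral gap bounds for PT do allow imperfect local moves (Woodard et al., 2009; Son, 2026), but they concern a different quantity. We know of no earlier finite-$N$ version of (1) without ELE, and of no proof, even under ELE, that DEO is optimal in a general class of schemes.

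Two general principles point in the direction of our results. Alternating two reversible kernels gives an asymptotic variance no larger than choosing between them at random (Greenwood et al., 1998; Andrieu, 2016). Also, a Markov chain has capacity at least that of its symmetrization (Doyle and Steiner, 2011; Gaudillière and Landim, 2014). The bare inequality $\tau_{\mathrm{DEO}}\ge\tau_{\mathrm{SEO}}$ is of the same kind. These principles do not give the gap $2(N-1)$ between the reciprocals in (1), and they do not compare DEO with other schemes.

### 1.3 Overview of our contributions

Section 2 fixes the notation. In Section 3 we replace ELE by positivity of the local kernels, which places no restriction on how slowly they mix. Theorem 1 shows that (1) survives as an exact mixture formula. Corollary 1 deduces that the gap $2(N-1)$ found under ELE is the smallest possible. Theorem 2 bounds the error in (1) by an explicit quantity that vanishes under ELE.

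In Section 4 we enlarge the class of competitors. Theorem 3 shows that DEO is optimal among all balanced even-odd schemes, and Theorem 4 treats arbitrary sequences of adjacent swaps. Section 5 gives examples showing that neither balance nor positivity can be dropped. The proofs of the theorems are in the appendices.

## 2 Setup and notation

### 2.1 Parallel tempering

Let $\pi_0$ and $\pi$ have strictly positive densities on $\mathcal X$. Define the energy $V=-\log(\pi/\pi_0)$ and the annealed distributions $\pi^{(\beta)}\propto e^{-\beta V}\pi_0$. Fix $N\ge2$ and a schedule $\mathcal P_N=\{0=\beta_0<\dots<\beta_N=1\}$, with mesh $\|\mathcal P_N\|$. The PT state is $\mathbf x=(x^0,\dots,x^N)$, and its invariant law is $\boldsymbol\pi=\bigotimes_i\pi^{(\beta_i)}$. We call $i$ the *level* of $x^i$.

### 2.2 Local exploration and communication

Level $i$ has a $\pi^{(\beta_i)}$-invariant kernel $K^{(\beta_i)}$, and we put $K=\bigotimes_iK^{(\beta_i)}$. For $0\le i<N$, a proposed exchange of $x^i$ and $x^{i+1}$, which we call *pair $i$*, is accepted with probability
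$$\alpha_i(\mathbf x)=\min\big\{1,\ e^{(\beta_{i+1}-\beta_i)(V(x^{i+1})-V(x^i))}\big\}>0 .$$
Write
$$s_i=\boldsymbol\pi(\alpha_i),\qquad r_i=1-s_i,\qquad E=\sum_{i=0}^{N-1}\frac{r_i}{s_i}.$$

A *scheme* is a sequence $P_0,P_1,\dots$ of subsets of $\{0,\dots,N-1\}$, none containing two consecutive integers. It may be random, but it is independent of the initial state and of the randomness used in local moves and acceptance decisions. Scan $n$ turns $\mathbf X_n$ into $\mathbf X_{n+1}$ by applying $K$ and then proposing the pairs in $P_n$.

A scheme is *even-odd* if each $P_n$ is either the set of all even pairs or the set of all odd pairs. In the *Markov even-odd scheme* with parameter $q\in[0,1)$, the first parity is uniform and each later scan repeats the previous parity with probability $q$. We index this family by $z=q/(1-q)$. Thus $z=1$ is SEO and $z=0$ is DEO, for which the initial parity is immaterial.

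### 2.3 Round trips

A *replica* is a state followed through the swaps. An *annealed restart* occurs when a replica arrives at level $N$ and its previous visit to $\{0,N\}$ was to $0$. Let $\mathcal T_n$ count the annealed restarts in the first $n$ scans. This differs from the number of round trips by at most $N+1$, so we define
$$\tau=\limsup_{n\to\infty}\mathbb E[\mathcal T_n]/n .$$
This is the quantity computed in (1). We write $\tau_z$ for the rate of the Markov even-odd scheme.

## 3 Non-asymptotic analysis without ELE

### 3.1 Model assumptions

Except in Section 5.3, we assume the following.

**(A1)** *Stationarity:* $\mathbf X_0\sim\boldsymbol\pi$.

**(A2)** *Positivity:* each $K^{(\beta_i)}$ is self-adjoint and positive semidefinite on $L^2(\pi^{(\beta_i)})$.

A user can guarantee (A2) by design. It holds for an even number of steps of any reversible kernel, such as Metropolis–Hastings. It holds for random-scan Gibbs sampling, and for a sweep of reversible updates followed by the same sweep in reverse order. It also holds for exact samplers, and even for the identity kernel.

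By contrast, ELE asks that $V(X)$ and $V(X')$ be independent when $X\sim\pi^{(\beta)}$ and $X'\sim K^{(\beta)}(X,\cdot)$. In the independent-decision model behind (1), the replicas move between levels exactly as they would with exact samplers. That model is therefore covered by (A2).

### 3.2 Domination of non-reversible PT

**Theorem 1.** *There is a random variable $\mathcal E$ with values in $(-1,\infty]$, whose law does not depend on $z$, such that for every $z\ge0$ the ratio $\mathbb E[\mathcal T_n]/n$ converges to*
$$\tau_z=\mathbb E\left[\frac1{2+2(N-1)z+2\mathcal E}\right].$$
*In particular,*
$$\tau_{\mathrm{SEO}}=\mathbb E\left[\frac1{2N+2\mathcal E}\right],\qquad \tau_{\mathrm{DEO}}=\mathbb E\left[\frac1{2+2\mathcal E}\right].$$

The proof is in Appendix B, where the law of $\mathcal E$ is constructed from a spectral measure. All the memory in the local kernels acts on these rates through this one law.

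**Corollary 1.** *We have $0<\tau_{\mathrm{DEO}}\le1/2$, and for every $z>0$,*
$$\frac1{\tau_z}\ \ge\ \frac1{\tau_{\mathrm{DEO}}}+2(N-1)z,$$
*with equality if and only if $\mathcal E$ is almost surely constant. In particular,*
$$\frac1{\tau_{\mathrm{SEO}}}\ \ge\ \frac1{\tau_{\mathrm{DEO}}}+2(N-1)\ \ge\ 2N .$$

*Proof.* Under DEO, the replica at level $0$ before an even scan climbs straight to level $N$ with positive probability. By (A1) this probability is the same at every even scan, so $\tau_{\mathrm{DEO}}>0$. Pair $N-1$ is proposed at every second scan, so $\tau_{\mathrm{DEO}}\le1/2$.

Put $Y=(2+2\mathcal E)^{-1}$ and $c=2(N-1)z$. Theorem 1 gives $\tau_{\mathrm{DEO}}=\mathbb E[Y]$ and $\tau_z=\mathbb E[Y/(1+cY)]$. Apply Jensen's inequality to the strictly concave function $y/(1+cy)$. ∎

### 3.3 The error made by assuming ELE

Let $\bar\alpha_i=\alpha_i-s_i$ and define
$$c_i=\sum_{n\ge1}\langle\bar\alpha_i,K^n\bar\alpha_i\rangle_{\boldsymbol\pi}\in[0,\infty],\qquad \Delta=\sum_{i=0}^{N-1}\frac{m_ic_i}{s_i^2},$$
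where $m_0=m_{N-1}=1$ and $m_i=2$ otherwise. Thus $c_i$ sums the autocovariances of one acceptance probability along two independent local chains, run without swaps.

**Theorem 2.** *For every schedule:*

*(a) $E\le\mathbb E[\mathcal E]\le E+\Delta$.*

*(b) For every $z\ge0$,*
$$\left|\frac1{\tau_z}-\big(2+2(N-1)z+2E\big)\right|\le2\Delta .$$

See Appendix C for the proof.

Under ELE, every centred square-integrable function $f$ of the energy has $\langle f,K^{(\beta)}f\rangle=0$, and positivity forces $K^{(\beta)}f=0$. Since $\alpha_i$ depends only on two energies, $\Delta=0$. Theorem 2 then reduces to (1), and Corollary 1 holds with equality.

In general $\Delta$ involves only the energies. It can therefore be small even when the local kernels never move between modes.

## 4 Optimality of non-reversible PT

### 4.1 Even-odd schemes

Among the first $n$ scans of an even-odd scheme, let $n_{\mathrm e}$ be the number of even scans and $n_{\mathrm o}$ the number of odd scans. Let $n_{\mathrm{ee}}$ count the occurrences of two consecutive even scans. Call the scheme *balanced* if $\mathbb E|n_{\mathrm e}-n_{\mathrm o}|=o(n)$. No periodic, stationary or Markov structure is required.

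**Theorem 3.** *There is a constant $\kappa>0$, depending only on the annealed distributions and the local kernels, such that for every even-odd scheme and every $n$,*
$$\mathbb E[\mathcal T_n]\le2\tau_{\mathrm{DEO}}\,\mathbb E[\max(n_{\mathrm e},n_{\mathrm o})]-\kappa\,\mathbb E[n_{\mathrm{ee}}]+2(N-1).\tag{2}$$
*Consequently, every even-odd scheme has $\tau\le2\tau_{\mathrm{DEO}}$, and every balanced one has*
$$\tau\le\tau_{\mathrm{DEO}}-\kappa\liminf_{n\to\infty}\mathbb E[n_{\mathrm{ee}}]/n .$$

The proof is in Appendix D. The numbers of even and odd repeats differ by at most $|n_{\mathrm e}-n_{\mathrm o}|+1$. So a balanced scheme that departs from alternation in a positive fraction of scans is strictly worse than DEO.

### 4.2 Arbitrary schemes

A general scheme may mix even and odd pairs within a scan, or spend more scans on a difficult pair. If the rejection rates are moderate, any gain from this is controlled by $\Delta$.

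**Theorem 4.** *Suppose that $r_0,r_{N-1}\le1/4$ and that $r_i\le5/8$ for all other $i$. Then every scheme satisfies*
$$\frac1\tau\ \ge\ 2+2E-36\Delta\ \ge\ \frac1{\tau_{\mathrm{DEO}}}-38\Delta .$$
*In particular, if ELE also holds, then DEO maximizes $\tau$ over all schemes.*

See Appendix E for the proof. Section 5.2 shows that some bound on the rejection rates is needed.

### 4.3 Fine schedules

The global communication barrier is $\Lambda=\frac12\int_0^1\mathbb E|V(X_\beta)-V(X'_\beta)|\,\mathrm d\beta$, where $X_\beta,X'_\beta$ are independent draws from $\pi^{(\beta)}$. Syed et al. (2022, Theorem 3(a)) prove that $E=\Lambda+O(\|\mathcal P_N\|)$ when $|V|^3$ is integrable under $\pi_0$ and $\pi$. That statement does not involve the local kernels.

Let $\rho_n$ be the supremum of the correlation between $f(V(X_0))$ and $g(V(X_n))$, over $\beta$ and square-integrable $f,g$, where $(X_n)$ is the stationary chain with kernel $K^{(\beta)}$. Put $\Theta=\sum_{n\ge1}\rho_n$.

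**Corollary 2.** *If $|V|^3$ is integrable under $\pi_0$ and $\pi$, and $\Theta<\infty$, then the supremum of $\tau$ over all schemes is $(2+2\Lambda)^{-1}+O(\|\mathcal P_N\|)$. DEO attains it up to an error of the same order.*

*Proof.* The compression of $(K^{(\beta)})^n$ to functions of the energy fixes constants and has norm at most $\rho_n$ on centred functions. The same is true of a tensor product of two such compressions. Hence $c_i\le\Theta\operatorname{Var}(\alpha_i)$.

Let $v=\sup_\beta\pi^{(\beta)}(V^2)$. This is finite because $\min(1,e^{-V})\le e^{-\beta V}\le1+e^{-V}$. Both $\operatorname{Var}(\alpha_i)$ and $r_i^2$ are at most $\boldsymbol\pi((1-\alpha_i)^2)\le4v(\beta_{i+1}-\beta_i)^2$. Thus $\max_ir_i$ and $\Delta$ are $O(\|\mathcal P_N\|)$, and Theorems 2 and 4 give the claim. ∎

## 5 Examples

### 5.1 A frozen middle chain

Take $N=2$, with exact samplers at levels $0$ and $2$ and the identity kernel at level $1$. Let $s_i(x)=\mathbb E_{\boldsymbol\pi}[\alpha_i\mid x^1=x]$. On functions of $x^1$, the operators $A$ and $B$ of Appendix B multiply by $s_0(\cdot)$ and $s_1(\cdot)$. By (9), $G$ multiplies by $s_0(\cdot)s_1(\cdot)/(s_0(\cdot)+s_1(\cdot))$. Therefore
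$$\mathcal E=\frac{1-s_0(X)}{s_0(X)}+\frac{1-s_1(X)}{s_1(X)},\qquad X\sim\pi^{(\beta_1)} .$$
Here $\mathcal E$ is the schedule inefficiency experienced by a randomly drawn state.

### 5.2 Unbalanced schemes

Take $N=2$ with exact samplers, and repeat a block of $k$ even scans followed by one odd scan. Let $y$ be the long-run probability that the middle replica, just before an odd scan, came from level $0$. Then $y=1-r_0^k(1-r_1y)$ and $\tau=s_1y/(k+1)$, so
$$\frac1\tau=(k+1)\left(\frac1{1-r_0^k}+\frac{r_1}{s_1}\right).$$
Now let
$$\mathcal X=\{0,1\},\qquad \pi_0\propto(1,\delta),\qquad \pi\propto(\delta,1),\tag{3}$$
and $\beta_1=1-\delta$. As $\delta\to0$ we have $s_0\to0$ and $s_1\to1$, so $\tau/\tau_{\mathrm{DEO}}\to2k/(k+1)$. This matches the first term of (2), and shows that the factor $2$ in Theorem 3 is best possible.

### 5.3 Failure of domination without positivity

**Proposition 1.** *In the model (3), take $N=3$, $\beta_1=\frac12-\delta$ and $\beta_2=\frac12+\delta$. Use the exact sampler at level $0$. At the other levels use one Metropolis step that proposes the opposite state. Under (A1), as $\delta\to0$,*
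$$\tau_{\mathrm{DEO}}\to0,\qquad \liminf\tau_{\mathrm{SEO}}\ge1/32 .$$

*Proof.* Probabilities of events involving a fixed number of scans converge to those of the following system. Level $0$ holds state $0$ and level $3$ holds state $1$. The two middle states start uniform and flip at every local step. Pair $1$ is always accepted. Pair $0$ is accepted exactly when $x^1=0$, and pair $2$ exactly when $x^2=1$.

Under DEO, a replica that leaves level $0$ does so in state $0$. Its states at the next four proposals are $1,0,1,0$, so it visits the levels $1,2,2,1,0$. By stationarity, $\tau_{\mathrm{DEO}}$ is at most the probability that a replica leaves level $0$ at a given even scan and does not follow this path. That probability tends to $0$.

Under SEO, four given consecutive scans have parities even, even, odd, even with probability $1/16$. In the limit, a replica then leaves level $0$ in the first of them with probability $1/2$, and visits the levels $1,1,2,3$. Different starting scans give different restarts. ∎

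These local kernels are reversible, so (A2) cannot be weakened to reversibility. With two Metropolis steps per scan, Corollary 1 applies again.

## 6 Discussion

The advantage of DEO in round trip rate does not depend on fast local mixing. For positive kernels it holds for every schedule, against every balanced even-odd competitor, and against SEO with at least the gap in $1/\tau$ predicted under ELE. Mixing enters only when one wants the value of the rate, and Theorem 2 quantifies its effect.

We keep the stationarity assumption, and we do not treat schemes whose proposals depend on the states or on earlier acceptances. We have not optimized the constants in Theorem 4. Exact optimality over all schemes is proved only when $\Delta=0$.

# Supplementary material

## A The density of marked replicas

Call a replica *marked* if it has visited $\{0,N\}$ and its latest such visit was to $0$. This labelling is that of Katzgraber et al. (2006). We show that the density of marks, suitably transformed, evolves under self-adjoint contractions.

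### A.1 Operators

We work in $L^2$ of $\boldsymbol\pi$ times counting measure on $\{0,\dots,N\}$. Let $e_l$ be the indicator of level $l$, which is a unit vector. Let $Q$ be multiplication by $e_1+\dots+e_{N-1}$, and let $H$ be its range.

The kernel $K$ acts on the variable $\mathbf x$. By (A2) it is a positive contraction. Its square root $K^{1/2}$ is the tensor product of the square roots of its factors, commutes with $Q$, and fixes every $e_l$.

Let $\sigma_i$ be the involution of $(\mathbf x,l)$ that exchanges $x^i$ with $x^{i+1}$ and applies the transposition $(i\ \ i{+}1)$ to $l$. Define
$$S_if=\alpha_i\,f\circ\sigma_i+(1-\alpha_i)f,\qquad S_P=\prod_{i\in P}S_i .$$
Thus $S_P$ is the Markov operator of the configuration and the level of one tagged replica during communication. Each $S_i$ is self-adjoint by detailed balance, and the factors of $S_P$ commute. Hence
$$T_P=K^{1/2}QS_PK^{1/2}$$
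is self-adjoint on $H$, with $-K\le T_P\le K$.

### A.2 Evolution

Fix a deterministic scheme; random schemes are handled by conditioning. Then $\mathbf X_n\sim\boldsymbol\pi$ for all $n$. Define $g_n\in H$ by letting $g_n(\mathbf x,l)$, for $0<l<N$, be the probability that the replica at level $l$ is marked after $n$ scans, given $\mathbf X_n=\mathbf x$. We have $g_0=0$.

The replica at level $0$ is always marked, and the one at level $N$ never is. A replica that ends a scan at an interior level keeps its mark. The Markov property therefore gives $\langle g_{n+1},f\rangle=\langle e_0+g_n,KS_{P_n}f\rangle$ for $f\in H$. That is,
$$g_{n+1}=\Phi_{P_n}(g_n),\qquad \Phi_P(g)=QS_P(e_0+Kg).$$
The map $\Phi_P$ is affine and order preserving, and it preserves the set $\{0\le g\le1\}$.

Put $\varphi_P=e_1$ if $0\in P$, and $\varphi_P=0$ otherwise. Then $S_P$ fixes $e_0+\varphi_P$, so $QS_Pe_0=\varphi_P-QS_P\varphi_P$. Write $T_n=T_{P_n}$, $\varphi_n=\varphi_{P_n}$, $h_n=K^{1/2}g_n$ and $u_n=h_n-\varphi_n$. The recursion becomes
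$$h_{n+1}-\varphi_n=T_nu_n .\tag{4}$$

### A.3 Flux and dissipation

Let $d_i=Q(e_i-e_{i+1})$, so that $\|d_i\|^2=m_i$. Let $J^i_n$ be the expected net number of marked replicas moving from level $i$ to level $i+1$ in scan $n$. It is zero if $i\notin P_n$. Since $\langle e_l,h_n\rangle$ is the probability that interior level $l$ holds a marked replica,
$$J^i_n=\frac{\langle d_i,h_n-h_{n+1}\rangle}{m_i}=\frac{\langle d_i,(I-T_n)u_n\rangle}{m_i}\qquad(i\in P_n).\tag{5}$$
In particular $J_n^0=\langle\varphi_n,h_{n+1}-h_n\rangle$ for every $n$.

The net number of marks that have crossed pair $i$ equals $\mathcal T_n$ plus the number of marks now on levels $i+1,\dots,N-1$. Hence
$$\mathbb E[\mathcal T_n]\le\sum_{k<n}J^i_k\le\mathbb E[\mathcal T_n]+N .\tag{6}$$

Finally, define the positive semidefinite form $D_n(u,v)=\langle u,(I-T_n^2)v\rangle$, and write $D_n(u)=D_n(u,u)$. By (4),
$$D_n(u_n)=\|h_n-\varphi_n\|^2-\|h_{n+1}-\varphi_n\|^2=\|h_n\|^2-\|h_{n+1}\|^2+2J^0_n .\tag{7}$$
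Subscripts $\mathrm e$ and $\mathrm o$ will denote the objects attached to even and odd scans.

## B Proof of Theorem 1

Put $A=I-T_{\mathrm e}$ and $B=I-T_{\mathrm o}$, so that $0\le A,B\le2I$.

### B.1 The steady state

Let $\tilde a_n$ and $\tilde b_n$ be the expectations of $g_n$ given that scan $n$ is even, respectively odd. The parities form a symmetric stationary Markov chain and the maps $\Phi$ are affine, so
$$\tilde a_{n+1}=q\,\Phi_{\mathrm e}(\tilde a_n)+(1-q)\Phi_{\mathrm o}(\tilde b_n),\qquad \tilde b_{n+1}=(1-q)\Phi_{\mathrm e}(\tilde a_n)+q\,\Phi_{\mathrm o}(\tilde b_n).$$
Both sequences start at $0$. By induction they are nondecreasing and bounded by $1$, so they converge in $H$. Let $a,b$ be the images of the limits under $K^{1/2}$. Then $\|a\|^2,\|b\|^2\le N-1$, and by (4),
$$a=qa'+(1-q)b',\qquad b=(1-q)a'+qb',$$
where $a'=a+A(e_1-a)$ and $b'=b-Bb$.

Adding the two equations gives $A(e_1-a)=Bb$. Call this vector $j$. Subtracting them gives $a-b=(2q-1)(a-b+2j)$, that is, $a-b=(z-1)j$. Moreover $\mathbb E[J^0_n]\to\frac12\langle e_1,j\rangle$. By (6), $\mathbb E[\mathcal T_n]/n$ converges, and
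$$j=A(e_1-a)=Bb,\qquad a-b=(z-1)j,\qquad 2\tau_z=\langle e_1,j\rangle.\tag{8}$$
When $q=0$, $g_n$ equals $\tilde a_n$ before even scans and $\tilde b_n$ before odd ones, so both initial parities give this rate.

### B.2 The parallel sum

We use the parallel sum $G$ of $A$ and $B$ (Anderson and Duffin, 1969; Anderson and Trapp, 1975). It is a bounded positive operator satisfying
$$\langle f,Gf\rangle=\inf_{u+v=f}\{\langle u,Au\rangle+\langle v,Bv\rangle\},\qquad G(u+v)=Au\ \text{ whenever }Au=Bv.\tag{9}$$

To construct it, let $\mathcal N\subset H\oplus H$ be the closure of $\{(A^{1/2}v,-B^{1/2}v):v\in H\}$. Let $Wf$ be the projection of $(A^{1/2}f,0)$ onto $\mathcal N^\perp$, and set $G=W^*W$. The first identity in (9) is immediate. If $Au=Bv$, then $(A^{1/2}u,B^{1/2}v)$ is orthogonal to $\mathcal N$ and so equals $W(u+v)$. Pairing it with $(A^{1/2}f,0)$ gives the second identity.

Taking $u=v=f/2$ shows that $G\le I$. Also $\ker G$ contains $\ker A$ and $\ker B$. Applying (9) to (8), with $u=e_1-a$ and $v=b$, we obtain
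$$j=G\big(e_1-(z-1)j\big).\tag{10}$$

### B.3 The spectral representation

For $1\le i\le N-2$, the vector $e_i+e_{i+1}$ is fixed by $T_{\mathrm e}$ or by $T_{\mathrm o}$, according to the parity of $i$. It therefore lies in $\ker G$. Within $\operatorname{span}(e_1,\dots,e_{N-1})$, the orthogonal complement of these vectors is spanned by
$$\psi=\sum_{l=1}^{N-1}(-1)^{l-1}e_l,\qquad \|\psi\|^2=N-1 .$$
Hence $e_1-\psi/(N-1)\in\ker G$. Since $j$ is in the range of $G$, equations (8) and (10) become
$$\big(I+(z-1)G\big)j=\frac{G\psi}{N-1},\qquad 2\tau_z=\frac{\langle\psi,j\rangle}{N-1}.\tag{11}$$

Let $\Gamma\in[0,1]$ be distributed according to the spectral measure of $G$ at the unit vector $\psi/\sqrt{N-1}$. For $z>0$, the operator on the left of (11) is invertible, and
$$2\tau_z=\frac1{N-1}\,\mathbb E\left[\frac{\Gamma}{1+(z-1)\Gamma}\right].\tag{12}$$

For $z=0$, projecting (11) onto $\ker(I-G)$ shows that $\Gamma<1$ almost surely. We may then solve (11) on the spectral subspace $\{G\le1-\varepsilon\}$ and let $\varepsilon\to0$. Monotone convergence gives (12) in this case too.

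Set $\mathcal E=(N-1)/\Gamma-N\in(-1,\infty]$. Substituting this into (12) gives the theorem. ∎

## C Proof of Theorem 2

### C.1 One pair of chains

Let $H_i\subset H$ consist of the functions that vanish off levels $i,i+1$ and depend on $\mathbf x$ only through $(x^i,x^{i+1})$. If $i\in P$, the other swaps in $P$ act trivially on such functions. So $T_P$ preserves $H_i$, and its restriction $U_i$ does not depend on $P$. Being self-adjoint, $T_P$ also preserves $H_i^\perp$. The spaces $H_i$, $i\in P$, are mutually orthogonal.

Let $\nu_i$ be the spectral measure of $U_i$ at $d_i/\sqrt{m_i}$. It is a probability measure on $[-1,1]$. Put $t_i=1-m_is_i$.

**Lemma 1.** *The measure $\nu_i$ has mean $t_i$. For either sign, provided $1\pm t_i>0$,*
$$\int\frac{(t-t_i)^2}{1\pm t}\,\nu_i(\mathrm dt)\le m_i^2c_i,\qquad 0\le\int\frac{\nu_i(\mathrm dt)}{1\pm t}-\frac1{1\pm t_i}\le\frac{m_i^2c_i}{(1\pm t_i)^2}.$$

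*Proof.* From the definition of $S_i$ we have $QS_id_i=(1-m_i\alpha_i)d_i$. Thus
$$y:=(U_i-t_i)d_i=-m_i\,(K^{1/2}\bar\alpha_i)\,d_i .$$
This vector is orthogonal to $d_i$, which identifies the mean.

For $\varepsilon>0$ we have $1+\varepsilon\pm U_i\ge1+\varepsilon-K\ge\varepsilon$ on $H_i$. Inversion reverses the operator order, so
$$\int\frac{(t-t_i)^2}{1+\varepsilon\pm t}\,\nu_i(\mathrm dt)\le\frac{\langle y,(1+\varepsilon-K)^{-1}y\rangle}{m_i}=m_i^2\langle\bar\alpha_i,K(1+\varepsilon-K)^{-1}\bar\alpha_i\rangle_{\boldsymbol\pi}\le m_i^2c_i .$$
Letting $\varepsilon\to0$ gives the first bound. The second follows from the identity $\mathbb E[1/Y]=1/\mu+\mu^{-2}\mathbb E[(Y-\mu)^2/Y]$, valid for $Y\ge0$ with mean $\mu>0$. ∎

### C.2 An upper bound on the number of restarts

A *run* of pair $i$ is a maximal block of consecutive scans, among the first $n$, in which pair $i$ is proposed. For $p\ge1$ and $-1<t\le1$, define
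$$R_p(t)=(1+t)\left(\frac2{p+1}\cdot\frac{1-t^p}{1+t^p}-\frac{1-t}{1+t}\right).$$

**Lemma 2.** *Fix a deterministic scheme, $n\ge1$ and $M\ge0$. Suppose that*
$$(1+t_i)^2R_p(t)\le M(t-t_i)^2\qquad\text{for all }t\in(-1,1]$$
*whenever pair $i$ has a run of length $p$. If $L=2+2E-(2+M)\Delta$ is positive, then $\mathbb E[\mathcal T_n]\le(n+1)/L+N$.*

*Proof.* Write $\theta=\mathbb E[\mathcal T_n]$, and let $u_k^i$ be the projection of $u_k$ onto $H_i$. Define
$$\mathcal D_i=\sum_{k<n:\ i\in P_k}\langle u^i_k,(I-U_i^2)u^i_k\rangle .$$
By orthogonality, (7), (6) and $h_0=0$,
$$\sum_i\mathcal D_i\le\sum_{k<n}D_k(u_k)\le2(\theta+N).\tag{13}$$

Fix $i$ with $t_i>-1$. Since $L>0$, $c_i$ is finite, so $\nu_i(\{-1\})=0$ by Lemma 1. During a run of pair $i$, the projection of $\varphi_k$ onto $H_i$ is constant: it is $e_1$ if $i=0$, and $0$ otherwise. Hence, by (4), the vectors $u_k^i$ in a run of length $p$ are $w,U_iw,\dots,U_i^{p-1}w$ for some $w$.

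By (5), this run contributes $F=\langle d_i,(I-U_i^p)w\rangle/m_i$ to $\sum_kJ_k^i$. It contributes $D=\langle w,(I-U_i^{2p})w\rangle$ to $\mathcal D_i$. Cauchy–Schwarz in the spectral representation of $U_i$, followed by the hypothesis and Lemma 1, gives
$$F^2\le\frac D{m_i}\int\frac{1-t^p}{1+t^p}\,\nu_i(\mathrm dt)\le\frac{p+1}2\,C_iD,\qquad C_i=\frac{s_i}{1+t_i}+\frac{(2+M)m_ic_i}{(1+t_i)^2}.$$

Runs are separated by at least one scan, so the numbers $p+1$ sum to at most $n+1$. Summing over runs, and using (6) and Cauchy–Schwarz, we get $\theta^2\le\frac{n+1}2C_i\mathcal D_i$. Since $1/(x+y)\ge1/x-y/x^2$ for $x>0$ and $y\ge0$,
$$\mathcal D_i\ge\frac{2\theta^2}{n+1}\left(\frac{1+t_i}{s_i}-\frac{(2+M)m_ic_i}{s_i^2}\right).$$
This also holds when $t_i=-1$, because the right side is then nonpositive.

Now $\sum_i1/s_i=N+E$ and $\sum_im_i=2(N-1)$. Therefore $\sum_i(1+t_i)/s_i=\sum_i(2/s_i-m_i)=2+2E$. Summing over $i$ and using (13) gives $L\theta^2\le(n+1)(\theta+N)$, which implies $\theta\le(n+1)/L+N$. ∎

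### C.3 Conclusion

(a) If a bounded positive operator $Z$ has spectral measure $\eta$ at a vector $\xi$, the spectral theorem gives
$$\sup_f\{2\langle\xi,f\rangle-\langle f,Zf\rangle\}=\int t^{-1}\eta(\mathrm dt)\in[0,\infty].$$
Apply this to $G$ and $\psi$, and use (9):
$$N+\mathbb E[\mathcal E]=(N-1)\,\mathbb E[1/\Gamma]=\sup_u\{2\langle\psi,u\rangle-\langle u,Au\rangle\}+\sup_v\{2\langle\psi,v\rangle-\langle v,Bv\rangle\}.$$
We have $\psi=\sum_{i\text{ odd}}d_i=-\sum_{i\text{ even}}d_i$. So the spectral measure of $T_{\mathrm e}$ at $\psi$ is $\sum_{i\text{ even}}m_i\nu_i$, and likewise for $T_{\mathrm o}$. It follows that
$$N+\mathbb E[\mathcal E]=\sum_{i=0}^{N-1}m_i\int\frac{\nu_i(\mathrm dt)}{1-t}.$$
By Lemma 1, the $i$th term lies between $1/s_i$ and $1/s_i+m_ic_i/s_i^2$. This proves (a).

(b) Theorem 1, Jensen's inequality and (a) give $1/\tau_z\le2+2(N-1)z+2E+2\Delta$.

Under DEO every run has length $1$, and $R_1=0$. Lemma 2 with $M=0$ gives $1/\tau_{\mathrm{DEO}}\ge2+2E-2\Delta$; this is trivial when the right side is not positive. Corollary 1 extends the lower bound to all $z$. ∎

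## D Proof of Theorem 3

It suffices to prove (2) for a deterministic scheme. We compare its evolution with the steady state of DEO.

Take $a,b,j$ from Appendix B.1 with $q=0$. Then
$$b-e_1=T_{\mathrm e}(a-e_1),\qquad a=T_{\mathrm o}b,\qquad j=b-a .$$
Put $u^*_{\mathrm e}=a-e_1$ and $u^*_{\mathrm o}=b$. For either parity $\sigma$,
$$(I+T_\sigma)u^*_\sigma=a+b-2\varphi_\sigma,\tag{14}$$
while $(I-T_{\mathrm e})u^*_{\mathrm e}=-j$ and $(I-T_{\mathrm o})u^*_{\mathrm o}=j$. By (8),
$$D_{\mathrm e}(u^*_{\mathrm e})+D_{\mathrm o}(u^*_{\mathrm o})=2\langle e_1,j\rangle=4\tau_{\mathrm{DEO}}.\tag{15}$$

Let $u_k^*$ be $u^*_{\mathrm e}$ or $u^*_{\mathrm o}$ according to the parity of scan $k$, and put $w_k=u_k-u^*_k$. By (4) and (14),
$$D_k(u_k,u^*_k)=\langle h_k-h_{k+1},\,a+b-2\varphi_k\rangle=\langle h_k-h_{k+1},\,a+b\rangle+2J^0_k .$$
Combining this with (7) gives
$$D_k(w_k)=\|h_k-a-b\|^2-\|h_{k+1}-a-b\|^2-2J^0_k+D_k(u^*_k).$$
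Sum over $k<n$. Using (6), (15) and $\|a+b\|^2\le4(N-1)$, we obtain
$$\mathbb E[\mathcal T_n]\le2\tau_{\mathrm{DEO}}\max(n_{\mathrm e},n_{\mathrm o})+2(N-1)-\frac12\sum_{k<n}D_k(w_k).\tag{16}$$

If scans $k$ and $k+1$ are both even, then $u_{k+1}=T_{\mathrm e}u_k$, so $j=w_{k+1}-T_{\mathrm e}w_k$. Since $D_{\mathrm e}(T_{\mathrm e}w)\le D_{\mathrm e}(w)$ for all $w$,
$$D_{\mathrm e}(j)\le2D_{\mathrm e}(w_k)+2D_{\mathrm e}(w_{k+1}).$$
Each scan belongs to at most two such repeats, so $n_{\mathrm{ee}}D_{\mathrm e}(j)\le4\sum_{k<n}D_k(w_k)$. Thus (16) gives (2) with $\kappa=D_{\mathrm e}(j)/8$.

It remains to show that $\kappa>0$. Let $f=K^{1/2}j$. Then $\langle e_1,f\rangle=2\tau_{\mathrm{DEO}}>0$, so $f$ is not almost everywhere zero on level $1$. The function $S_{\mathrm e}Q1$ is at most $1$ everywhere and equals $1-\alpha_0$ on level $1$. By Jensen's inequality and self-adjointness,
$$\|T_{\mathrm e}j\|^2\le\|QS_{\mathrm e}f\|^2\le\int (S_{\mathrm e}Q1)\,f^2\le\|j\|^2-\int\alpha_0(\mathbf x)f(\mathbf x,1)^2\,\boldsymbol\pi(\mathrm d\mathbf x).$$
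The last integral is positive, so $D_{\mathrm e}(j)>0$. ∎

## E Proof of Theorem 4

Put $y=t-\frac14$. We first show that
$$R_p(t)\le\tfrac{64}3\max(y,0)^2\qquad(p\ge1,\ -1<t\le1).\tag{17}$$
We have $R_1=0$. For $t\le0$ we have $t^p\ge t$, so $R_p(t)\le0$. For $0\le t\le1$,
$$R_2(t)=\frac{(1-t)(4y-t^2)}{3(1+t^2)},\qquad R_p(t)\le\frac{1+t}2-(1-t)=\frac{3y-\frac14}2\quad(p\ge3).$$
Both expressions are nonpositive when $y\le0$. When $y>0$, we use $4y-t^2\le4y-\frac1{16}\le64y^2$ and $3y-\frac14\le9y^2$. This proves (17).

For the two end pairs $t_i=r_i$, and for the others $t_i=2r_i-1$. The hypothesis of the theorem therefore says that $t_i\le1/4$ for all $i$. By (17),
$$(1+t_i)^2R_p(t)\le\tfrac{25}{16}\cdot\tfrac{64}3\,(t-t_i)^2\le34\,(t-t_i)^2 .$$
So Lemma 2 applies with $M=34$ to every deterministic scheme and, by conditioning, to every scheme. It gives $1/\tau\ge2+2E-36\Delta$, which is trivial if the right side is not positive. The second inequality of the theorem follows from Theorem 2(b). ∎
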